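\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sys}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ind}{\mathsf{Ind}(\sys)}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\teq}{\approx}
\newcommand{\size}{\mathit{size}}
\newcommand{\mir}{\mathit{mir}}
\newcommand{\node}{\mathsf{node}}
\newcommand{\leaf}{\mathsf{leaf}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{A Completeness Criterion for Cyclic Proofs of First Order
Entailments in Synchronous Inductive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study entailments between arbitrary first order formulae over finite
trees labeled with data. The formulae may use constructors, tree size, a
data theory that includes Presburger arithmetic, and two kinds of inductive
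predicates: relations that traverse trees of the same shape in lockstep, and
rearrangements, such as mirroring, that recursively permute children. If the
rearrangements generate a finite group, then a cyclic proof system with cut
and a local descent condition proves every valid entailment, relative to the
data theory. Validity is then decidable whenever the data theory is. This is
a common extension of the decidability theorems for finite terms with
regular predicates, with size, and with structural subtyping. The criterion
is exact as soon as there are two labels: if the group is infinite, then in
the presence of a fixed set of lockstep predicates the valid entailments are
not recursively enumerable.
\end{abstract}

\section{Introduction}

Properties of recursive data types are specified by inductive definitions,
and verifying a program over such types comes down to proving entailments
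between the predicates so defined. A cyclic proof unfolds the definitions
and closes a branch when it meets a smaller instance of an earlier goal
\cite{BS11}. Valid entailments are not recursively enumerable in general, so
one would like to know for which definitions this method is complete.

Iosif and Serban \cite{IS17} address this question for sequents
$p(\vec{x}) \vdash q_1(\vec{x}),\ldots,q_n(\vec{x})$, under conditions that
make an inductive system behave like a tree automaton. Their framework has
three limitations. The goal contains no conjunction, negation, quantifier or
constructor. Constraints on data, such as $a \leq b$ and $a \teq b$, may not
overlap. Finally, predicates must take their arguments apart in the same
way. In the setting of Separation Logic, they leave as future work the
predicates whose unfolding trees agree only up to reversal or rotation.

All three limitations appear in simple statements. For instance, a binary
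tree of numbers whose shape is symmetric has a least symmetric upper bound:
\begin{multline}\label{eq:lub}
\mir(x,x'),\ x \sim x' \ \vdash\ \exists y\,.\, \mir(y,y) \wedge
\mathit{le}(x,y) \wedge{}\\
\forall z\,.\,\big(\mir(z,z) \wedge \mathit{le}(x,z) \rightarrow
\mathit{le}(y,z)\big).
\end{multline}
Here $\sim$ is equality of shapes, $\mathit{le}$ is the pointwise order and
$\mir$ is the mirror image. The first two predicates traverse their
arguments in \emph{lockstep}. The third is a \emph{rearrangement}: a
bijection on trees that recursively permutes children.

In this paper we remove the three limitations for \emph{synchronous
systems}, which consist of lockstep predicates, rearrangements and the size
predicate (Definition~\ref{def:sync}). Labels come from a \emph{data domain}
$\M$, an arbitrary structure that includes the natural numbers with
addition. Completeness turns out to be governed by a group.

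\begin{theorem}\label{thm:main}
Fix a data domain $\M$ and a finite set $P$ of rearrangements, closed under
subgoals. Let $G$ be the group generated by $P$.
\begin{enumerate}
\item If $G$ is finite, then in every synchronous system with rearrangements
$P$, a first order sequent is valid if and only if it has a cyclic proof,
with cut and with the true sentences of $\M$ as axioms. If the theory of
$\M$ is decidable, then so is validity.
\item If $G$ is infinite and there are at least two labels, then some
synchronous system with rearrangements $P$ has a set of valid sequents that
is not recursively enumerable.
\end{enumerate}
\end{theorem}

The first case covers systems without rearrangements, as well as mirroring
and cyclic rotation of children. The proofs it provides use no predicates
beyond those of the system. We also show that completeness is lost if
lockstep predicates may relate trees of different shapes, or if list
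reversal is added over numeric labels (Theorem~\ref{thm:limits}). Our class
does not contain that of \cite{IS17}, which admits relations between
different shapes. By Theorem~\ref{thm:limits}, no effective calculus is
complete for all first order sequents over the whole of their class.

\subsubsection*{Related Work}

The first order theory of term algebras is decidable and has a complete
axiomatization \cite{Mal71,Mah88}. It stays decidable with unary regular
predicates, by Comon and Delor \cite{CD94}, and with size and Presburger
arithmetic, by Zhang, Sipma and Manna \cite{ZSM06}. The closest work is that
of Kuncak and Rinard \cite{KR03}. They prove decidability for \emph{term
powers}, in which the relations of a decidable structure are lifted leaf by
leaf to terms of the same shape, and deduce it for structural subtyping of
non-recursive types. Theorem~\ref{thm:main} contains these decidability
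results for finite sets of constructors. To our knowledge, it is new already
for systems without rearrangements, since lockstep predicates are arbitrary
multi-track automata with data constraints. Such automata were studied on
words by B\`es \cite{Bes08}.

We borrow several ideas. Separating a tree into a shape and a point of a
product, handled by the method of Feferman and Vaught \cite{FV59}, comes
from \cite{KR03}. Expressing in Presburger arithmetic that there are enough
terms of a given size comes from \cite{ZSM06}; see also \cite{HR18}.
Counting up to a threshold under tests between siblings goes back to Bogaert
and Tison \cite{BT92}. The new difficulty lies in symmetric shapes. They do
not form a regular set, and a predicate on such a shape couples different
branches of one tree, so that the number of quantifiers grows when a formula
is decomposed. We offset this growth against the shrinking of the symmetry
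group. Moreover, completeness requires the whole argument to work in
nonstandard models of induction.

Brotherston and Simpson \cite{BS11} define the general calculi
$\mathsf{LKID}$, with explicit induction, and $\mathsf{CLKID}^\omega$, with
cycles. Berardi and Tatsuta \cite{BT17} show that the second is strictly
stronger. For synchronous systems with a finite group, both prove exactly
the valid sentences from the axioms of the data types
(Corollary~\ref{cor:lkid}). Complete cyclic systems for fragments of
Separation Logic are given in \cite{TNK19,EP22}. They concern symbolic
heaps, which have neither negation nor universal quantification.

On the negative side, Su et al.\ \cite{SANPT02} prove undecidability for the
first order theory of non-structural subtyping, which relates trees of
different shapes. Groups generated by rearrangements are automaton groups,
and the graphs in our proof of Theorem~\ref{thm:main}(2) are finite parts of
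their self-similarity complexes \cite{Nek05}. We apply Seese's theorem
\cite{See91} to them. Bartholdi \cite{Bar22} studies monadic logic on the
Schreier graphs of such groups.

\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$ and $\teq$ for the equality symbol. The
\emph{rank} of a formula is its quantifier depth. When a group acts on a
set, the elements of the orbit of $s$ are called the \emph{translates} of
$s$.

\subsection{Canonical Interpretation}

A \emph{data domain} $\M$ is a many-sorted first order structure with
non-empty sorts. It has a sort $\mathsf{Nat}$, interpreted as $\mathbb{N}$
with $0$, $1$ and $+$, and a sort of \emph{labels}, with a constant also
written $0$. The two sorts may coincide, and $\M$ may have any further
sorts, functions and relations. Formulae in its language are \emph{data
formulae}, and $\Th(\M)$ is its set of true sentences.

We fix a finite set $F$ of \emph{constructors}, containing one of arity zero
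and one of positive arity, and let $\rho$ be the largest arity. A
\emph{tree} is a finite term $f(a,t_1,\ldots,t_n)$, where $f \in F$ has
arity $n$, $a$ is a label and $t_1,\ldots,t_n$ are trees. Its \emph{shape}
is obtained by erasing all labels, and its \emph{size} is its number of
nodes. The \emph{freeness axioms} state that constructors are injective and
have pairwise disjoint ranges.

Let $\Pi$ be the alphabet of pairs $(f,j)$, where $j$ is between $1$ and the
arity of $f$. A node of a tree is identified with its \emph{path}, the word
over $\Pi$ that lists the constructors passed and the directions taken on
the way from the root. The sequence of directions alone is its
\emph{address}.

\subsection{Systems of Inductive Definitions}

An \emph{inductive system} $\sys$ is a finite set of rules
\[p(\vec{x}) \leftarrow \phi,\ q_1(\vec{x}_1),\ldots,q_n(\vec{x}_n),\]
where the \emph{constraint} $\phi$ contains no inductive predicate and the
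$q_j(\vec{x}_j)$ are the \emph{subgoals}. The \emph{body}
$B(\vec{x},\vec{y})$ of the rule is the conjunction of the constraint and
the subgoals, where $\vec{y}$ lists the variables outside $\vec{x}$. The
\emph{canonical interpretation} $\I$ extends $\M$ with the sort of trees,
the constructors, and the least relations closed under the rules. If
$B_1,\ldots,B_k$ are the bodies of the rules for $p$, then $\I$ satisfies
the \emph{unfolding axiom}
\[\textstyle\forall\vec{x}\,.\,\big(p(\vec{x}) \leftrightarrow
\bigvee_{i=1}^k \exists\vec{y}_i\,.\,B_i(\vec{x},\vec{y}_i)\big).\]
A \emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite sets of arbitrary
first order formulae in the language of $\I$. It is \emph{valid} if
$\bigwedge\Gamma\rightarrow\bigvee\Delta$ holds in $\I$ under every
valuation.

\section{Cyclic Proofs for First Order Entailments}

We first give the proof system, then the class of inductive systems, and
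then the steps of the completeness argument. All proofs are in
Appendix~\ref{app}.

\subsection{Inference Rules}

We use Gentzen's classical sequent calculus $\mathsf{LK}$, including cut,
together with the rules of Figure~\ref{fig:rules}. The unfolding rules (LU)
and (RU) are those of \cite{IS17}. The case rule (CS) \emph{splits} a
variable $x$ that is free in its conclusion. For a tree variable, the terms
$c_i$ are $f(a,x_1,\ldots,x_n)$, one for each $f\in F$. For a variable of
sort $\mathsf{Nat}$, they are $0$ and $x_1+1$. The variables of these terms
are fresh, and the $x_j$ are the \emph{components} of $x$.

\begin{figure}[htb]
\[(\mathrm{LU})\ \frac{\big\langle\Gamma, B_i(\vec{t},\vec{y}_i)\vdash\Delta
\big\rangle_{i=1}^k}{\Gamma,p(\vec{t})\vdash\Delta}\ \ \vec{y}_i\text{ fresh}
\qquad
(\mathrm{RU})\ \frac{\Gamma\vdash\{\exists\vec{y}_i\,.\,
B_i(\vec{t},\vec{y}_i)\}_{i=1}^k,\Delta}{\Gamma\vdash p(\vec{t}),\Delta}\]
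\[(\mathrm{AX})\ \frac{}{\Gamma\vdash\varphi,\Delta}
\qquad
(\mathrm{CS})\ \frac{\big\langle(\Gamma\vdash\Delta)[c_i/x]\big\rangle_i}
{\Gamma\vdash\Delta}
\qquad
(\mathrm{ID})\ \frac{}{(\Gamma\vdash\Delta)[x_j/x]}\]
\caption{The rules added to $\mathsf{LK}$. In (AX), $\varphi$ is an equality
axiom, a freeness axiom or a member of $\Th(\M)$. The side condition of (ID)
is given in Definition~\ref{def:proof}.}
\label{fig:rules}
\end{figure}

\begin{definition}\label{def:proof}
A \emph{cyclic proof} is a finite tree of inferences such that:
\begin{enumerate}
\item each leaf $(\Gamma\vdash\Delta)[x_j/x]$ closed by (ID) is linked to an
ancestor $\Gamma\vdash\Delta$, its \emph{pivot}, at which (CS) splits $x$
and introduces the component $x_j$ on the branch to that leaf;
\item each eigenvariable of a quantifier rule, of (LU) or of (CS) is
introduced by a single inference and occurs only above it;
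\item no variable is split twice on a branch.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:induction}
For a formula $\psi(x)$, possibly with parameters, let
\[\textstyle\mathit{Step}_\psi \equiv \bigwedge_{f\in F}\forall
a\,x_1\ldots x_n\,.\,\big(\bigwedge_j\psi(x_j)\rightarrow
\psi(f(a,x_1,\ldots,x_n))\big).\]
To prove $\mathit{Step}_\psi\vdash\psi(x)$, split $x$. Each premise follows
in $\mathsf{LK}$ from the sequents $\mathit{Step}_\psi\vdash\psi(x_j)$,
which are closed by (ID). This yields the \emph{induction axiom}
$\mathit{Step}_\psi\rightarrow\forall x\,.\,\psi(x)$. Induction on
$\mathsf{Nat}$ is obtained in the same way. \qed
\end{example}

\subsection{Restricting the Set of Rules}

\begin{definition}\label{def:sync}
A system $\sys$ is \emph{synchronous} if its predicates are of the following
three kinds.
\begin{enumerate}
\item A \emph{lockstep predicate} has $m\geq1$ arguments and any number of
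rules
\begin{align*}
p(x^1,\ldots,x^m)\leftarrow{}&\textstyle\bigwedge_{l=1}^m
x^l\teq f(a^l,x^l_1,\ldots,x^l_n)\wedge\phi(a^1,\ldots,a^m),\\
&q_1(x^1_1,\ldots,x^m_1),\ \ldots,\ q_n(x^1_n,\ldots,x^m_n),
\end{align*}
where $\phi$ is a data formula and the $q_j$ are lockstep predicates. We
always include the binary lockstep predicate $\sim$, which has one rule per
constructor, with $\phi$ true and every $q_j$ equal to $\sim$.
\item A \emph{rearrangement} has, for each $f\in F$, exactly one rule
\begin{align*}
g(x,y)\leftarrow{}&x\teq f(a,x_1,\ldots,x_n)\wedge
y\teq f(a,y_1,\ldots,y_n),\\
&g_1(x_1,y_{\sigma(1)}),\ \ldots,\ g_n(x_n,y_{\sigma(n)}),
\end{align*}
where $\sigma$ is a permutation of $[n]$ and the $g_j$ are rearrangements.
\item The predicate $\size$, always included, has for each $f\in F$ the rule
\begin{align*}
\size(x,v)\leftarrow{}&x\teq f(a,x_1,\ldots,x_n)\wedge
v\teq 1+v_1+\cdots+v_n,\\
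&\size(x_1,v_1),\ \ldots,\ \size(x_n,v_n).
\end{align*}
\end{enumerate}
\end{definition}

In $\I$, each rearrangement is the graph of a size-preserving bijection on
trees. The \emph{group of $\sys$} is the group $G$ generated by these
bijections. For every $g\in G$ and $f\in F$ there are a permutation
$j\mapsto g(j)$ of $[n]$ and \emph{sections} $g|_j\in G$ such that
\begin{equation}\label{eq:rec}
g\,f(a,x_1,\ldots,x_n)=f(a,y_1,\ldots,y_n),\quad\text{where }
y_{g(j)}=g|_j\,x_j .
\end{equation}
The constructor on which they depend will be clear from the context. They
are unique, as one sees by taking children of distinct sizes, and
$(gh)|_j=g|_{h(j)}\,h|_j$. The group also acts on $\Pi^*$, by
$g\,((f,j)\,w)=(f,g(j))\,(g|_j\,w)$. The node $gw$ of $gx$ has the same
constructor and label as the node $w$ of $x$, so this action is faithful.

\begin{example}\label{ex:finite}
Take a nullary constructor $\leaf$, a binary constructor $\node$ and labels
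in $\mathbb{N}$. The pointwise order and pointwise addition are lockstep
predicates. The mirror image is the rearrangement that exchanges the two
children and calls itself on both. Its group has two elements. Besides
(\ref{eq:lub}), a valid sequent is
\[\mir(x,x),\ \size(x,v)\ \vdash\ v\teq1,\ \exists u\,.\,v\teq 4u+3.\]
More generally, if every rearrangement calls only itself, then $G$ embeds
into a product of symmetric groups, one per constructor, and is finite. \qed
\end{example}

\begin{example}\label{ex:infinite}
Let $s$ exchange the two children of the root, calling the identity on both,
and let $c\,\node(a,x_1,x_2)=\node(a,s\,x_1,c\,x_2)$. Both are involutions,
yet the group is infinite. Indeed, $sc$ exchanges the children of the root,
and the sections of $(sc)^2$ are $sc$ and $cs$. A finite order $k$ of $sc$
would be even and would give $(sc)^{k/2}=1$. \qed
\end{example}

\subsection{Soundness and Completeness}

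\noindent{\bf Soundness} No restriction on the system is needed here.

\begin{theorem}\label{thm:sound}
Every sequent that has a cyclic proof is valid.
\end{theorem}

\noindent{\bf Completeness} For the rest of this section, $\sys$ is a
synchronous system with a finite group $G$. Let $\Ind$ be the first order
theory consisting of $\Th(\M)$, the freeness and unfolding axioms, and the
universal closures of the induction axioms on trees and on $\mathsf{Nat}$,
for all formulae. A \emph{model} means a model of $\Ind$. The canonical
interpretation is one, but other models contain nonstandard trees and
numbers.

\begin{lemma}\label{lem:derive}
Every sequent that holds in all models has a cyclic proof.
\end{lemma}

It remains to show that all models satisfy the same sentences. We begin by
checking that shapes make sense in each of them.

\begin{lemma}\label{lem:shapes}
The following hold in every model.
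\begin{enumerate}
\item The relation $\sim$ is an equivalence, and lockstep predicates relate
only equivalent trees. Its classes are called \emph{shapes}. Each shape is
uniquely of the form $f(s_1,\ldots,s_n)$, the set of all
$f(a,x_1,\ldots,x_n)$ with $x_j\in s_j$.
\item The predicate $\size$ defines a function on shapes, which satisfies
$|f(s_1,\ldots,s_n)|=1+\sum_j|s_j|$.
\item The rearrangements induce an action of $G$ on trees that satisfies
(\ref{eq:rec}) and preserves $\sim$ and size. Hence $G$ also acts on shapes.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:fibre}
Let $H$ be a subgroup of $G$ that fixes a shape $s$ of a model $\A$. The
\emph{fibre} $\A[s,H]$ is the structure whose elements are the trees of
shape $s$, with the relations
\[p(g\,h^1x^1,\ldots,g\,h^mx^m)\qquad(g\in G,\ h^1,\ldots,h^m\in H),\]
where $p$ is a lockstep predicate or equality. An \emph{$H$-formula} is a
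first order formula in this finite relational signature. Its \emph{weight}
is its rank times $|H|$.
\end{definition}

Given $f$ of arity $n$, the subgroup $H$ acts on $[n]$. Choose a
representative in each orbit, and let $r(i)$ be the representative of $i$.
For each $i$, choose $\tau_i\in H$ with $\tau_i(i)=r(i)$ and put
$\kappa_i=\tau_i|_i$. The \emph{coordinates} of $f(a,x_1,\ldots,x_n)$ are
the label $a$ and the trees $z_i=\kappa_i\,x_i$. For a representative $j$,
let $H_j$ be the group $\{h|_j : h\in H,\ h(j)=j\}$. The next lemma
decomposes a formula along these coordinates. The rank may grow, but the
weight does not.

\begin{lemma}\label{lem:compose}
For every $f\in F$ and every $H$-formula $\alpha(x^1,\ldots,x^m)$, with
$m\geq0$, there is a finite disjunction of formulae
$\phi\wedge\bigwedge_j\alpha_j$, with $j$ ranging over the representatives,
such that:
\begin{enumerate}
\item $\phi$ is a data formula in $a^1,\ldots,a^m$, and $\alpha_j$ is an
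$H_j$-formula in the variables $z^l_i$ with $r(i)=j$, of weight at most that
of $\alpha$;
\item for every model $\A$ and every shape $s=f(s_1,\ldots,s_n)$ fixed by
$H$, a tuple satisfies $\alpha$ in $\A[s,H]$ iff its coordinates satisfy the
disjunction, with each $\alpha_j$ evaluated in $\A[s_j,H_j]$.
\end{enumerate}
\end{lemma}

The \emph{base} of a model $\A$ consists of its data sorts and its shapes.
It carries the symbols of $\M$, the constructors, the action of $G$, the
size function and, for each $H$-sentence $\alpha$, the unary predicate
``$H$ fixes $s$ and $\A[s,H]\models\alpha$''. Formulae in this language are
\emph{base formulae}.

\begin{lemma}\label{lem:reduce}
For every sentence there is a base sentence equivalent to it in all models.
\end{lemma}

Fix a bound $R$ on weights. The \emph{color} of a shape $s$ is the set of
triples $(g,H,\alpha)$ such that $H$ fixes $gs$ and $\alpha$ is an
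$H$-sentence of weight at most $R$ that holds in $\A[gs,H]$. Sentences are
taken up to logical equivalence, so there are finitely many colors. The
\emph{sibling pattern} of $f(s_1,\ldots,s_n)$ is the set
$\{(i,g,j) : g\,s_i=s_j\}$.

\begin{lemma}\label{lem:color}
The color of a shape determines its stabilizer and the color of each of its
translates. The color of $f(s_1,\ldots,s_n)$ is determined by $f$, the
sibling pattern and the colors of $s_1,\ldots,s_n$. These dependencies are
the same in all models.
\end{lemma}

To satisfy disequalities, one needs enough shapes of a given color and size.
All models agree on when these exist.

\begin{lemma}\label{lem:count}
For every color $c$ and $K\in\mathbb{N}$ there is a Presburger formula
$\chi_{c,K}(v)$ that holds, in any model, iff there are at least $K$ shapes
of color $c$ and size $v$.
\end{lemma}

A back-and-forth argument, which chooses shapes in order of increasing size,
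now gives the last step.

\begin{lemma}\label{lem:game}
The bases of any two models satisfy the same sentences.
\end{lemma}

\begin{theorem}\label{thm:complete}
In a synchronous system with a finite group, every valid sequent has a
cyclic proof. If $\Th(\M)$ is decidable, then a single algorithm decides
validity for all such systems over $\M$.
\end{theorem}

\begin{corollary}\label{cor:lkid}
Let $\mathsf{Ax}$ consist of $\Th(\M)$, the freeness axioms,
$\forall x\,.\,x\sim x$ and $\forall v\,.\,\mathit{nat}(v)$, where
$\mathit{nat}$ is defined inductively from zero and successor. For a
synchronous system with a finite group, a sentence is valid iff it is
derivable from $\mathsf{Ax}$ in $\mathsf{LKID}$, iff it is derivable from
$\mathsf{Ax}$ in $\mathsf{CLKID}^\omega$.
\end{corollary}

The decidability results of \cite{CD94,ZSM06,KR03} quoted in the
introduction are instances with a trivial group. A constructor without
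labels is simulated by requiring its label to be $0$, which is a unary
lockstep condition. The states of a tree automaton are unary lockstep
predicates. The lifted relations of a term power are lockstep predicates,
where a contravariant argument calls a predicate for the converse relation.
Furthermore, $\I$ is itself a data domain, with trees as labels. Thus
decidability can be iterated, to lists of trees, trees of lists, and so on.

\section{Entailments without a Complete Proof System}

The valid sentences of a system cannot be recursively enumerable without
being decidable, because a sentence is invalid exactly when its negation is
valid. Undecidability therefore rules out every sound and complete effective
calculus.

\subsection{Infinite Groups}

Let $[x]$ be the set of nodes of $x$ whose label is not $0$. Consider three
predicates on trees of the same shape. The predicate $\mathit{sub}(x,y)$
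says that $[x]\subseteq[y]$, $\mathit{root}(x,y)$ says that the root is in
$[y]$, and $\mathit{child}(x,y)$ says that some node of $[x]$ has a child in
$[y]$. All three have lockstep definitions.

\begin{theorem}\label{thm:infinite}
Suppose that there are at least two labels. If a synchronous system contains
$\mathit{sub}$, $\mathit{root}$ and $\mathit{child}$ and has an infinite
group, then its valid sentences are not recursively enumerable.
\end{theorem}

Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:infinite} together
give Theorem~\ref{thm:main}. The two involutions of
Example~\ref{ex:infinite} are enough to destroy completeness.

\subsection{Relaxing the Set of Rules}

Two other natural extensions fail already for sequents without quantifiers.

\begin{theorem}\label{thm:limits}
In each of the following cases, the set of pairs consisting of a system and
a valid quantifier-free sequent is not recursively enumerable.
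\begin{enumerate}
\item There are at least two labels, $F=\{\leaf,\node\}$, and lockstep
predicates may also have rules of the form
\[q(x,y)\leftarrow x\teq\node(a,x_1,x_2)\wedge y\teq\leaf(b),\
q_1(x_1),\ q_2(x_2).\]
\item The labels are the natural numbers with addition, $F$ consists of a
nullary $\mathsf{nil}$ and a unary $\mathsf{cons}$, and the systems contain
lockstep predicates and a predicate $\mathit{rev}$ for list reversal.
\end{enumerate}
\end{theorem}

In the first case, take two labels and view each labeled constructor as a
function symbol. The rules used in the proof then become transitions of a
multi-track tree automaton, and they meet the conditions of \cite{IS17}.

\section{Conclusions}

For synchronous systems with a finite group, cyclic proofs are complete for
all first order entailments, relative to the data theory. Given two labels
and the freedom to add lockstep predicates, finiteness is also necessary.
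The positive result rests on the fact that first order induction axiomatizes
the theory of the canonical interpretation.

Our proofs use cut, and the decision procedure enumerates them. We give no
complexity bound, and none can be elementary, since term algebras already
have a non-elementary theory (see \cite{KR03}). We do not address the
decidability of the criterion, which is a finiteness problem for automaton
groups. Goal-directed proof search, and a counterpart of the criterion in
Separation Logic, are left open.

\appendix

\section{Additional Material}\label{app}

\subsection{Proof of Theorem \ref{thm:sound}}

Suppose that a valuation $\nu$, defined on all variables, falsifies the root
of a proof. We move through the proof, keeping a valuation that falsifies
the current sequent. At an inference with premises, some premise is
falsified after changing $\nu$ only on the eigenvariables of that inference.
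No axiom is ever reached. At an (ID) leaf, we return to the pivot and
replace $\nu(x)$ by $\nu(x_j)$. The walk is infinite, so it returns to
pivots infinitely often.

Compare trees by size and numbers by value. The following invariant holds:
for every (CS) inference strictly below the current sequent, the components
that it introduces on this branch have smaller values than the variable that
it splits. Changing the eigenvariables of a later inference preserves this,
by condition~2 of Definition~\ref{def:proof}. By the invariant, a return to
a pivot decreases $\nu(x)$. By condition~3, $x$ is not split below the
pivot, so the invariant is again preserved.

Among the pivots to which we return infinitely often, take one closest to
the root, and let $x$ be its split variable. Eventually the walk stays in
the subtree of this pivot. There, $x$ is not an eigenvariable and is not
split elsewhere. So $\nu(x)$ changes only at the returns to this pivot, and
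each of them strictly decreases it. This is impossible. \qed

\subsection{Proof of Lemma \ref{lem:derive}}

By the completeness of $\mathsf{LK}$, the sequent is derivable from finitely
many equality axioms and members of $\Ind$. The unfolding axioms have proofs
by (LU) and (RU), the induction axioms by Example~\ref{ex:induction}, and
the others by (AX). Rename the variables of these proofs apart and combine
them by cut. \qed

\subsection{Proof of Lemma \ref{lem:shapes}}

Each induction below is an instance of the induction axiom on one tree, the
other variables being universally quantified. By induction, every tree has
the form $f(a,x_1,\ldots,x_n)$, and this form is unique by freeness. By
unfolding, $f(a,\vec{x})\sim f'(b,\vec{y})$ holds iff $f=f'$ and
$x_j\sim y_j$ for all $j$. Reflexivity, symmetry and transitivity follow by
induction. So does the conjunction, over all lockstep predicates $p$, of the
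formulae $p(x^1,\ldots,x^m)\rightarrow\bigwedge_l x^1\sim x^l$. This proves
(1). In the same way, $\size$ and the rearrangements are graphs of total
functions that obey their rules, equivalent trees have equal sizes and
equivalent images, and rearrangements preserve size.

It remains to check that the relations of $G$ hold in the model. A word
$\gamma$ over the rearrangements denotes a function both in $\I$ and in the
model. In both it satisfies (\ref{eq:rec}), with the same permutations, and
with sections denoted by the same words $\gamma|_j$, which are as long as
$\gamma$. If $\gamma$ and $\gamma'$ denote the same element of $G$, then by
uniqueness their permutations agree, and $\gamma|_j$ and $\gamma'|_j$ denote
the same element. For two fixed lengths there are finitely many such pairs
of words, and one induction on $x$ proves the conjunction of the equations
$\gamma x\teq\gamma'x$. Since $G$ is finite, each of its elements is denoted
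by a word. \qed

\subsection{Proof of Lemma \ref{lem:compose}}

Let $H$ fix $s=f(s_1,\ldots,s_n)$. By (\ref{eq:rec}), $H_j$ fixes $s_j$ and
$\kappa_i s_i=s_{r(i)}$. Hence the coordinates give a bijection between the
trees of shape $s$ and the tuples $(a,z_1,\ldots,z_n)$ in which $a$ is any
label and $z_i$ is any tree of shape $s_{r(i)}$. We argue by induction on
$\alpha$, showing that the rank of $\alpha_j$ is at most $o_j$ times the
rank of $\alpha$, where $o_j$ is the size of the orbit of $j$.

Let $x$ have shape $s$, and let $h\in H$, $i\in[n]$, $i'=h^{-1}(i)$ and
$j=r(i)$. The element $k=\tau_i\,h\,\tau_{i'}^{-1}$ of $H$ fixes $j$, so
\[k|_j=\kappa_i\;h|_{i'}\;\kappa_{i'}^{-1}\in H_j.\]
The $i$-th child of $hx$ is $h|_{i'}\,x_{i'}=\kappa_i^{-1}\,k|_j\,z_{i'}$.
Therefore, for $g\in G$, the child of $ghx$ at position $g(i)$ is
\[\big(g|_i\,\kappa_i^{-1}\big)\;k|_j\;z_{i'},\]
and the factor in parentheses does not depend on $h$. Now unfold an atom
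$p(gh^1x^1,\ldots,gh^mx^m)$ once, using freeness if $p$ is equality. The
result is a disjunction of conjunctions, each made of a data formula in
$a^1,\ldots,a^m$ and one subgoal for each position $g(i)$. By the above
computation, that subgoal is an atomic $H_j$-formula in coordinates from the
orbit of $j$. This settles the atomic case.

For Boolean connectives, take a disjunctive normal form and group the
conjuncts. A quantifier $\exists x$ becomes
$\exists a\,\exists z_1\ldots\exists z_n$. These quantifiers distribute over
the disjunction, and in each disjunct every one of them concerns a single
conjunct. The conjunct $\alpha_j$ receives $o_j$ of them, which proves the
bound on ranks.

Finally, $H_j$ is a homomorphic image of the stabilizer of $j$ in $H$. So
$|H_j|\leq|H|/o_j$, and the weight does not increase. The construction does
not depend on $\A$ or on $s$. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}

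For a tree variable $x$ and an address $u$, let $x.u$ be the subtree at $u$,
if it exists. A \emph{selector} of depth $|u|$ is an expression $g(x.u)$
with $g\in G$. We use two kinds of statements about tree variables $\vec{x}$
and data variables $\vec{a}$.
\begin{itemize}
\item A \emph{fibre atom} is given by an $H$-formula $\alpha$ and $m\geq1$
selectors. It says that the selected trees exist, have a common shape $s$
fixed by $H$, and satisfy $\alpha$ in $\A[s,H]$.
\item A \emph{base atom} is given by a base formula and finitely many
addresses in the trees $\vec{x}$. It says that these addresses exist, and
that the formula holds of their labels, the shapes of $\vec{x}$ and
$\vec{a}$.
\end{itemize}
We show that every formula is equivalent, in all models, to a Boolean
combination of such atoms in its free variables. For a sentence, this is a
base sentence.

We may assume that atomic formulae are unnested. Data atoms and $\size(x,v)$
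are base atoms. By Lemma~\ref{lem:shapes}, lockstep atoms, equalities
between tree variables, and the atoms $g(x,y)$, read as $gx\teq y$, are
fibre atoms with $H$ trivial. The equation $x\teq f(a,y_1,\ldots,y_n)$ is
the conjunction of a base atom about the root of $x$ and the fibre atoms
$x.j\teq y_j$.

Consider an existential quantifier on a data variable. Distinguish cases
according to which of the mentioned addresses exist. Each case is a base
condition on shapes, and within it a Boolean combination of base atoms is a
single base atom. In disjunctive normal form, the quantifier passes the
fibre literals, which do not contain its variable, and enters the base atom.

Now consider $\exists y\,.\,\psi(\vec{x},y,\vec{a})$, where $y$ is a tree
variable and $\psi$ is a Boolean combination of atoms whose addresses are
shorter than some $d\geq1$.

\smallskip\noindent\emph{Diagrams.} The \emph{diagram} of $(\vec{x},y)$
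records which addresses of length at most $d$ exist, their constructors, and
which selectors of depth at most $d$ have equal shapes. There are finitely
many diagrams, and each is a base formula on the shapes of $\vec{x},y$. It
suffices to treat $\exists y\,.\,E\wedge\psi$ for a diagram $E$ that is
realized in some model.

Let $Z$ be the set of shapes of the selectors of depth at most $d$, and
$Z^\circ$ the set of shapes of those of depth less than $d$. Both are closed
under $G$. By (\ref{eq:rec}), the children of elements of $Z^\circ$ lie in
$Z$. The diagram determines $Z$ as a finite set with a $G$-action, the
subset $Z^\circ$, and the constructor and children of each element of
$Z^\circ$.

Call an address of one of the trees $\vec{x},y$ \emph{inner} if the shapes
at this address and at all its prefixes are in $Z^\circ$. Call it
\emph{outer} if its parent is inner and its shape is not in $Z^\circ$. All
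existing addresses shorter than $d$ are inner. Sizes decrease strictly along
a branch, so inner addresses are shorter than $|Z^\circ|$. Thus $E$
determines the finite sets of inner and outer addresses, and the element of
$Z$ at each of them.

Choose a representative $\xi$ in each orbit of $Z\setminus Z^\circ$, and let
$H_\xi$ be its stabilizer. For each outer address $u$ of a variable $z$,
choose $g$ such that the shape of $g(z.u)$ is a representative $\xi$. We
call $g(z.u)$ an \emph{outer selector of class $\xi$}.

\smallskip\noindent\emph{Decomposing the atoms.} Assume $E$. An atom of
$\psi$ that mentions a missing address is false, and the others mention only
inner addresses. Consider any fibre atom, for a subgroup $H$, whose
addresses are inner or outer. The diagram decides whether its arguments have
a common shape $s\in Z$ fixed by $H$. If they do not, the atom is false.

If $s\in Z^\circ$, then all its addresses are inner. Lemma~\ref{lem:compose}
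rewrites the atom into data formulae on their labels and fibre atoms on
translates of their children. The new addresses are longer and are again
inner or outer, so this rewriting terminates.

If $s\notin Z^\circ$, then all its addresses are outer, and $ks=\xi$ for
some $k\in G$ and some representative $\xi$. The map $x\mapsto kx$ is a
bijection from $s$ to $\xi$. It turns the relation indexed by
$g,h^1,\ldots,h^m$ into the one indexed by $gk^{-1}$ and the elements
$kh^lk^{-1}\in H_\xi$. It sends each argument of the atom to $h\pi$, for an
outer selector $\pi$ of class $\xi$ and some $h\in H_\xi$, and this $h$ can
be absorbed into the relation symbols. So the atom becomes an
$H_\xi$-formula on outer selectors of class $\xi$.

Consequently, under $E$, the formula $\psi$ is equivalent to a disjunction
of formulae $\beta\wedge\bigwedge_\xi\alpha_\xi$. Here $\beta$ is a base
formula on the shapes of $\vec{x},y$, the inner labels and $\vec{a}$, and
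$\alpha_\xi$ is an $H_\xi$-formula on the outer selectors of class $\xi$. We
treat each disjunct separately.

\smallskip\noindent\emph{Eliminating $y$.} Fix $\vec{x}$, and a shape $t$
for $y$ such that $E$ holds. The trees of shape $t$ correspond bijectively
to independent choices of the inner labels $\vec{b}$ of $y$ and, for each
$\xi$, of trees $\vec{w}_\xi$ of shape $\xi$ as values of the outer
selectors of $y$ of that class. Therefore
$\exists y\,.\,E\wedge\beta\wedge\bigwedge_\xi\alpha_\xi$ is equivalent to
\[\textstyle\exists t\,.\;E\wedge(\exists\vec{b}\,.\,\beta)\wedge
\bigwedge_\xi\big(\A[\xi,H_\xi]\models\exists\vec{w}_\xi\,.\,
\alpha_\xi\big).\]
If some outer selector of $\vec{x}$ has class $\xi$, then the conjunct for
$\xi$ is a fibre atom on $\vec{x}$, and we move it out of the scope of
$\exists t$. Otherwise it is a predicate of the base, applied to a translate
of a fixed subshape of $t$. What remains under $\exists t$ is a base
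formula. Since $E$ implies that the inner addresses of $\vec{x}$ exist, the
quantified part is a base atom on $\vec{x}$ and $\vec{a}$. \qed

\subsection{Proof of Lemma \ref{lem:color}}

The stabilizer of $s$ is the largest $H$ such that $(1,H,\top)$ is in the
color of $s$. The color of $ks$ contains $(g,H,\alpha)$ iff that of $s$
contains $(gk,H,\alpha)$.

Let $s=f(s_1,\ldots,s_n)$. By (\ref{eq:rec}), $f$ and the sibling pattern
determine whether $H$ fixes $gs$. If it does, apply Lemma~\ref{lem:compose}
with $m=0$. The truth of $\alpha$ in $\A[gs,H]$ then depends on data
sentences, which $\Th(\M)$ decides, and on sentences of weight at most $R$
about the children of $gs$. These children are the translates $g|_j\,s_j$,
so the colors of the $s_j$ decide those sentences. \qed

\subsection{Proof of Lemma \ref{lem:count}}

We find the formulae in $\I$ and then transfer them to all models. Fix
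linear orders on $G$ and $\Pi$.

\smallskip\noindent\emph{Step 1: a Parikh theorem for the action.} We use
the following consequence of \cite{TW68,Par66}. If $\psi(X_1,\ldots,X_k)$ is
a formula of weak monadic second order logic (WMSO) over the tree $\Pi^*$
with its successor functions, then the set of tuples $(|X_1|,\ldots,|X_k|)$
of its solutions is semilinear. We claim that this remains true if $\psi$
may also use the functions $g\in G$ on $\Pi^*$.

Write each word uniquely as $gw$, where $w$ is lexicographically least in
its orbit and $g$ is the least element that maps $w$ to the given word. A
prefix of a least word is least, because the action preserves lengths and
prefixes. For two words $u=gw$ and $u'=g'w'$ in this form, $k\in G$ and
$e\in\Pi$, we therefore have
\begin{align*}
u'=ku &\iff w'=w \text{ and } g'w=kgw,\\
u'=ue &\iff w'=wb \text{ and } g'(wb)=(gw)e \text{ for some } b\in\Pi.
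\end{align*}
Each element of $G$ is computed by a letter-to-letter transducer with state
set $G$. Running these transducers in parallel shows that all the conditions
on $w$ above, including the two minimality conditions, are regular, and
hence WMSO-definable. Represent a set $X$ by the $|G|$ sets
$X^g=\{w : gw\text{ is in the above form and }gw\in X\}$. Then $\psi$
translates into a formula without the action, and $|X|=\sum_g|X^g|$. The
claim follows.

\smallskip\noindent\emph{Step 2: the canonical interpretation.} Code a shape
of $\I$ by the sets $X_f$ of paths to its $f$-nodes. Its size is
$\sum_f|X_f|$, and its translate by $g$ is coded by the sets $gX_f$. So
``$H$ fixes $gs$'' is definable in WMSO with the action.

Lemma~\ref{lem:compose} with $m=0$ yields a finite top-down tree automaton.
Its states are the pairs $(H,\alpha)$, where $\alpha$ is an $H$-sentence of
weight at most $R$, and a state that accepts everything. At a constructor
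$f$, it picks a disjunct whose data sentence is true, sends $(H_j,\alpha_j)$
to each representative child $j$, and ignores the other children. By
induction on $s$, if $H$ fixes $s$, then the automaton accepts $s$ from
$(H,\alpha)$ iff $\I[s,H]\models\alpha$. Hence each color is definable in
WMSO with the action.

Apply Step~1 to the formula that describes $K$ pairwise distinct shapes of
color $c$, and intersect the set of their size tuples with the diagonal. The
resulting set of sizes is semilinear. We take $\chi_{c,K}$ to be a
Presburger definition of it.

\smallskip\noindent\emph{Step 3: all models.} Fix $K\geq\rho|G|$. In a model
$\A$, let $N(c,v)$ be the number of shapes of color $c$ and size $v$,
possibly infinite, and let $\#(c,v)=\min(K,N(c,v))$. The relations
$\#(c,v)=i$ are first order definable in $\A$. We show that $\#$ obeys a
recurrence that does not depend on $\A$.

Call an index $j$ of a shape $f(s_1,\ldots,s_n)$ \emph{leading} if no $s_i$
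with $i<j$ is a translate of $s_j$. The \emph{description} of the shape
consists of:
\begin{itemize}
\item the constructor $f$;
\item for each leading $j$, the color $c_j$ and the size $v_j$ of $s_j$;
\item for each other $j$, the leading $i$ and the least $g$ such that
$s_j=g\,s_i$.
\end{itemize}
We consider only descriptions in which each such $g$ is least in its coset
of the stabilizer given by $c_i$. By Lemma~\ref{lem:color}, a description
determines the sibling pattern, the color and the size of the shape.

Count the shapes with a given description by choosing the leading children
from left to right. The child $s_j$ is any shape of color $c_j$ and size
$v_j$ outside the orbits of the earlier ones. The number $e_j$ of excluded
shapes is less than $\rho|G|\leq K$. By Lemma~\ref{lem:color}, it depends
only on the colors and on which sizes are equal. The count is
\[\textstyle\prod_{j\text{ leading}}\max\big(0,\,N(c_j,v_j)-e_j\big).\]
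Its truncation at $K$ depends only on the $e_j$ and the values
$\#(c_j,v_j)$. This is clear if all $N(c_j,v_j)$ are below $K$. Otherwise,
the factors with $N(c_j,v_j)\geq K$ are positive, and the first of them has
$e_j=0$. Indeed, if $e_j>0$, then some element of $G$ maps the shapes of
color $c_i$ and size $v_i$, for an earlier leading $i$, bijectively onto
those of color $c_j$ and size $v_j$, and so $N(c_i,v_i)\geq K$. Thus the
product is either $0$ or at least $K$, and the remaining factors decide
which.

Now $\#(c,v)$ is the sum of these truncated counts over all descriptions
that yield color $c$ and size $v$, truncated at $K$. For $i\leq K$, this sum
reaches $i$ iff at most $i$ of its terms already do, which is a first order
condition. The recurrence is therefore a first order sentence over addition
and the relations $\#(c,v)=i$. It expresses the values at $v$ through values
at numbers $v_j<v$.

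Let $\#_0$ be the function defined by the formulae $\chi_{c,i}$ for
$i\leq K$. It equals $\#$ in $\I$, so the statement that it obeys the
recurrence belongs to $\Th(\M)$ and holds in $\A$. Strong induction on $v$,
which is available in $\Ind$, gives $\#=\#_0$ in $\A$. Since $K$ can be
taken arbitrarily large, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:game}}

Passing to elementary extensions, we may assume that the two models $\A$ and
$\B$ are $\omega$-saturated \cite{Hod93}. A base sentence mentions finitely
many $H$-sentences, so we fix a bound $R$ on their weights and use the
corresponding colors. By the Ehrenfeucht--Fra\"iss\'e theorem \cite{Hod93},
it suffices to win every finite game in which unnested atomic formulae must
be preserved.

For a tuple $\vec{s}$ of shapes, let $\Sub_d(\vec{s})$ be the set of
translates of their subshapes at depth at most $d$. It is finite and closed
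under $G$, and the children of its elements lie in $\Sub_{d+1}(\vec{s})$.
Let $\vec{s},\vec{a}$ be tuples of shapes and data in $\A$, and
$\vec{t},\vec{b}$ such tuples in $\B$. For $d\geq1$, a \emph{$d$-match}
between them is a map $\eta$ from $\Sub_d(\vec{s})$ to the shapes of $\B$,
with $\eta(\vec{s})=\vec{t}$, such that:
\begin{enumerate}
\item[(a)] $\eta$ is injective, commutes with $G$ and preserves colors;
\item[(b)] $\eta(f(e_1,\ldots,e_n))=f(\eta(e_1),\ldots,\eta(e_n))$ whenever
$f(e_1,\ldots,e_n)\in\Sub_{d-1}(\vec{s})$;
\item[(c)] the tuples $(\vec{a},(|e|)_e)$ and $(\vec{b},(|\eta(e)|)_e)$
satisfy the same data formulae.
\end{enumerate}
Such a map sends $\Sub_i(\vec{s})$ onto $\Sub_i(\vec{t})$ for all $i\leq d$,
so its inverse is a $d$-match too. It restricts to an $i$-match for
$1\leq i\leq d$, and a $1$-match preserves unnested atomic formulae. The
empty tuples are matched, since both models satisfy $\Th(\M)$. A move on a
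data sort can be answered by saturation, with the same $\eta$. It therefore
suffices to prove the following claim.

\smallskip
\emph{Let $N=|G|(1+\rho+\cdots+\rho^d)$ and $d'=d+N(N+1)$. If there is a
$d'$-match $\eta$ on $\vec{s},\vec{a}$, then for every shape $s'$ of $\A$
there is a $d$-match on $\vec{s},s',\vec{a}$, with the same $\vec{t}$ and
$\vec{b}$.}
\smallskip

Put $O_j=\Sub_j(\vec{s})$ and $S=\Sub_d(s')$, so that $|S|\leq N$. The $N+2$
sets $S\cap O_j$, for $j=d,d+N,\ldots,d'$, form an increasing chain. Hence
there is $j$, with $d\leq j\leq d'-N$, such that
\[S\cap O_j=S\cap O_{j+N}.\]
Call the elements of $S\setminus O_j$ \emph{new}. They lie outside
$O_{j+N}$. A new element is \emph{composite} if it belongs to
$\Sub_{d-1}(s')$, and \emph{free} otherwise. Both sets are closed under $G$.

By saturation, extend the correspondence in (c) to the sizes of the new
elements, preserving all data formulae. Write it $v\mapsto\hat v$. Let
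$v_1<\cdots<v_\ell$, with $\ell\leq N$, be the sizes of the new elements,
and put
\[X_0=O_{j+N},\qquad X_i=O_{j+N-i}\cup\{e\text{ new} : |e|\leq v_i\}.\]
We construct maps $\eta_i$ on $X_i$ that satisfy (a), agree with $\eta$ on
$O_{j+N-i}$, send size $v$ to size $\hat v$, and commute with the
constructor at each composite element. Let $\eta_0$ be the restriction of
$\eta$. For $i\geq1$, let $\eta_i$ agree with $\eta_{i-1}$ on
$X_i\cap X_{i-1}$. It remains to map the new elements of size $v_i$.

\smallskip\noindent\emph{Composite elements.} The children of such an
element $e=f(e_1,\ldots,e_n)$ lie in $S$ and are smaller than $e$, so they
belong to $X_i\cap X_{i-1}$. Put
\[\eta_i(e)=f(\eta_{i-1}(e_1),\ldots,\eta_{i-1}(e_n)).\]
This commutes with $G$ by (\ref{eq:rec}). The image has size $\hat v_i$,
because $v\mapsto\hat v$ preserves linear equations. The map $\eta_{i-1}$ is
injective and commutes with $G$, so it preserves the sibling pattern. By
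Lemma~\ref{lem:color}, the color is preserved.

Suppose that $\eta_i(e)=\eta_i(e')$ for an element $e'\in X_i$ mapped so
far. Then $|e'|=v_i$, so $e'$ is composite or belongs to $O_{j+N-i}$. In
both cases its children lie in $X_{i-1}$, and $\eta_i(e')$ is obtained by
applying its constructor to their images under $\eta_{i-1}$. In the second
case this follows from (b) for $\eta$. Since $\eta_{i-1}$ is injective,
$e=e'$.

\smallskip\noindent\emph{Free elements.} We map these one orbit at a time.
Let $e$ be an unmapped free element of size $v_i$ and color $c$, and let $K$
be the number of elements of $X_i$ with that size and color. By
Lemma~\ref{lem:count}, $\chi_{c,K}(v_i)$ holds in $\A$. So
$\chi_{c,K}(\hat v_i)$ holds in $\B$, which thus has at least $K$ shapes of
color $c$ and size $\hat v_i$. Fewer than $K$ of them are images under
$\eta_i$ so far. Choose one, $t$, that is not, and put $\eta_i(ge)=gt$ for
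all $g\in G$. By Lemma~\ref{lem:color}, $e$ and $t$ have the same
stabilizer, so this is well defined and injective on the orbit, and it
preserves colors. The previous images form a set closed under $G$, so the
orbit of $t$ avoids them.

\smallskip
Finally, $X_\ell$ contains $O_j\cup S$, and hence $\Sub_d(\vec{s},s')$. The
restriction of $\eta_\ell$ to this set satisfies (a) and (c). For (b), an
element of $\Sub_{d-1}(\vec{s},s')$ is composite or belongs to $O_j$. The
first case holds by construction. In the second, its children lie in $O_d$
or in $S\cap O_{j+1}$. Both sets are contained in $O_j$, where $\eta_\ell$
agrees with $\eta$. This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:complete} and Corollary
\ref{cor:lkid}}

By Lemmas~\ref{lem:reduce} and~\ref{lem:game}, all models satisfy the same
sentences. Since $\I$ is a model, a valid sequent holds in all models, and
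it has a cyclic proof by Lemma~\ref{lem:derive}. If $\Th(\M)$ is decidable,
then cyclic proofs can be checked. Let $\varphi$ be the universal closure of
$\bigwedge\Gamma\rightarrow\bigvee\Delta$. Enumerate proofs until one of
$\vdash\varphi$ or $\vdash\neg\varphi$ is proved. The search terminates by
completeness, and its answer is correct by Theorem~\ref{thm:sound}.

For the corollary, read the calculi of \cite{BS11} in their many-sorted
form, with the data constraints of the rules named by relation symbols of
$\M$. The induction rule of $\mathsf{LKID}$ for $\sim$, with invariant
$\psi(x)$, derives $\mathit{Step}_\psi,\,x\sim x\vdash\psi(x)$. So
$\mathsf{Ax}$ yields induction on trees, and likewise on $\mathsf{Nat}$. The
unfolding axioms follow from the introduction rules and case analysis, which
is derivable in $\mathsf{LKID}$. Thus all of $\Ind$, and hence every valid
sentence, is derivable from $\mathsf{Ax}$. By \cite{BS11}, whatever is
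provable in $\mathsf{LKID}$ is provable in $\mathsf{CLKID}^\omega$, and the
latter is sound for least fixed point interpretations. Since $\I$ satisfies
$\mathsf{Ax}$, the three conditions are equivalent. \qed

\subsection{Proof of Theorem \ref{thm:infinite}}

The lockstep definitions are as follows, where $a$ and $b$ are the root
labels of the two arguments. The predicate $\mathit{sub}$ checks
$b\teq0\rightarrow a\teq0$ and calls itself on all children. The predicate
$\mathit{root}$ checks $\neg\,b\teq0$ and calls $\sim$. The predicate
$\mathit{child}$ picks one child and calls $\sim$ on the others. On the
chosen child it either calls itself, or checks $\neg\,a\teq0$ and calls
$\mathit{root}$.

Call a tree $t$ \emph{invariant} if $gt\sim t$ for every rearrangement $g$.
Then $G$ permutes the nodes of $t$. Let $\mathcal{G}(t)$ be the simple graph
on these nodes in which two distinct nodes are adjacent if one is a child of
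the other, or its image under a rearrangement. Let $\mathcal{C}$ be the
class of all these graphs. It has bounded degree.

Monadic second order logic over $\mathcal{C}$ reduces to first order logic
over $\I$. Indeed, invariance is first order. Since there are two labels,
the sets $[x]$ for $x\sim t$ are all the sets of nodes of $t$. Inclusion is
$\mathit{sub}$, and singletons are definable from it. Adjacency is definable
from $\mathit{child}$ and the identity $[gx]=g[x]$.

Seese's theorem \cite{See91} states that a class of finite graphs has
bounded treewidth if its monadic second order theory, with quantification
over sets of vertices and of edges, is decidable. On simple graphs of
bounded degree, quantification over sets of edges can be effectively
eliminated \cite{Cou94}. So it suffices to show that $\mathcal{C}$ has
unbounded treewidth.

The orbits of $G$ on $\Pi^*$ have unbounded sizes. Otherwise, the action on
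each orbit would be given by a homomorphism into one fixed finite symmetric
group. A finitely generated group has finitely many such homomorphisms, and
the action is faithful, so $G$ would be finite.

Given $k$, choose a word $w$ and $g_1,\ldots,g_k\in G$ such that the words
$g_lw$ are distinct. Extend $w$ one letter at a time to $w_1,\ldots,w_k$,
and write $w_k=(f_1,j_1)\cdots(f_q,j_q)$. Let $t$ be a tree in which all
nodes at depth $i-1$ carry $f_i$, for $i\in[q]$, and all nodes at depth $q$
carry the same nullary constructor. This tree is invariant. In
$\mathcal{G}(t)$, the orbits $U_i=Gw_i$ are $k$ disjoint connected sets. The
sets $V_l=\{g_lw_1,\ldots,g_lw_k\}$ are $k$ disjoint paths, and each of them
meets every $U_i$. So the sets $U_i\cup V_l$ are connected and pairwise
intersecting, and any set of fewer than $k$ nodes misses one of them. Such a
family is a bramble of order at least $k$, which forces treewidth at least
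$k-1$ \cite{ST93}.

Hence validity of sentences is undecidable. Since a sentence is invalid iff
its negation is valid, validity is not recursively enumerable either. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

(1) Take a Turing machine whose initial state is not halting. Encode its
configurations on a finite tape as bit strings, with a fixed number of bits
per cell. Represent a bit string by a right comb, reading the label $0$ as
one bit and any other label as the other. The initial configurations on
blank tapes and the halting configurations form regular sets. The successor
relation between configurations of equal length is recognized by a
letter-to-letter automaton. So there are lockstep predicates
$\mathit{step}$ for the successor relation, $\mathit{first}$ for its
restriction to initial configurations, $\mathit{halt}$ for halting
configurations, and $\mathit{any}$ for all trees. Add the following rules,
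in which the equations of the constraints are written in the heads:
\begin{align*}
p(\node(a,x_1,x_2),\node(b,y_1,y_2))&\leftarrow
\mathit{first}(x_1,y_1),\ q(x_2,y_2),\\
q(\node(a,x_1,x_2),\node(b,y_1,y_2))&\leftarrow
\mathit{step}(x_1,y_1),\ q(x_2,y_2),\\
q(\node(a,x_1,x_2),\leaf(b))&\leftarrow
\mathit{halt}(x_1),\ \mathit{any}(x_2).
\end{align*}
Let $w_1,\ldots,w_m$ be the left children along the right spine of $y$. The
atom $p(\node(0,z,y),y)$ holds iff $m\geq1$ and $z,w_1,\ldots,w_m$ encode a
halting run from a blank tape. So the sequent
$p(\node(0,z,y),y)\vdash\emptyset$ is valid iff the machine does not halt.

(2) Take a two-counter machine with states $0,\ldots,k-1$, whose initial
state $0$ is not halting. Encode the state $i$ with counter values $c_1,c_2$
by the number $k\,2^{c_1}3^{c_2}+i$. On codes, one step of the machine is a
Presburger formula $\phi(a,b)$. Let $p$ be the lockstep predicate that
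requires $\phi$ at every $\mathsf{cons}$ node and nothing at $\mathsf{nil}$.
With $h$ the halting state, consider the sequent
\[\mathit{rev}(y,y'),\ \mathit{rev}(\mathsf{cons}(b,y'),z),\
p(\mathsf{cons}(k,y),z),\ b\teq k\,u+h\ \vdash\ \emptyset .\]
If $y$ lists $y_1,\ldots,y_m$, then $z$ lists $y_1,\ldots,y_m,b$. The third
atom says that $k,y_1,\ldots,y_m,b$ is a run from the initial configuration,
and the last one says that this run halts. So the sequent is valid iff the
machine does not halt from zero counters. In both cases, non-halting is not
recursively enumerable. \qed

\end{document}
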